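\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{assum}[lem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\setlist[enumerate]{label=(\roman*),noitemsep}

\title{Robust growth with stochastic factors:\\
a proof by projection and change of measure}
\author{Claude}
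\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binkert, Itkin, Mangers Bastian and Teichmann gave a formula for the best growth rate that can be guaranteed when the drift of asset prices is unknown, while the drift of a stochastic factor and the joint covariance and ergodic density of prices and factor are known. Their proof builds a worst-case model with generalized Dirichlet forms. We prove the formula, under exactly their assumptions, using an orthogonal projection, two integrations by parts, Girsanov's theorem and textbook facts on diffusions and elliptic equations. We also prove that their strategy earns this rate in every model of finite growth, in the almost sure sense of their revised paper, with two provisos: the strategy is integrable in that model, and its feedback function is locally in $L^q$ for a large $q$, as they assert it to be. Examples show that this second statement fails for their original finite growth class, and that the provisos do not follow from their assumptions.
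\end{abstract}

\section{Introduction}

Growth-optimal portfolios depend on the drift of prices, which data reveal poorly. One response is to fix the better known features of the market and to optimize against the worst drift compatible with them. This leads to the problem
\begin{equation}\label{eq:problem}
\lambda_\Pcal=\sup_{\theta\in\Theta}\inf_{\P\in\Pcal}g(\theta;\P),
\end{equation}
where $g(\theta;\P)$ is the asymptotic growth rate of the strategy $\theta$ in the model $\P$. Here all models in $\Pcal$ share the covariance $c$ and the ergodic density $p$ of a pair $Z=(X,Y)$, made of $d$ prices and $m$ untraded factors. They also share the drift of $Y$.

Kardaras and Robertson \cite{KR} solved the problem without factors. Itkin, Koch, Larsson and Teichmann \cite{IKLT} added factors with unknown dynamics. The present setting is due to Binkert, Itkin, Mangers Bastian and Teichmann \cite{BIMT}, whose main result \cite[Theorem~5.2]{BIMT} makes two assertions. The first expresses $\lambda_\Pcal$ through the solution $\phi^*$ of a variational problem. The second says that $\theta^*=\nabla_x\phi^*(Z)$ earns the rate $\lambda_\Pcal$ throughout a subclass $\Pcal_0$ of models of finite growth.

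The hard step is to show that the diffusion for which $\theta^*$ is growth-optimal exists and lies in $\Pcal$, although its drift may be rough in $y$. In \cite{BIMT}, following \cite{IKLT}, one solves a variational problem for each $y$, selects the solutions measurably and estimates them in $L^q$. One then applies Stannat's construction of $L^1$-semigroups \cite{St}, the regularity theory of \cite{LST} and the recurrence criterion of Gim and Trutnau \cite{GiT}. The revised version \cite{BIMT2} also relies on generalized Dirichlet forms, and we know of no other proof.

Our proof uses none of these results. The field $\nabla_x\phi^*$ is a single orthogonal projection, and the worst-case model is a Girsanov transform of a classical diffusion. Two integrations by parts (Lemma~\ref{lem:estimates}) show that the transform loses no mass and preserves $p$. Ergodicity comes from the classical diffusion, because the two laws are locally equivalent. The construction only needs a locally square-integrable drift.

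We obtain the first assertion exactly as stated in \cite{BIMT}. The second is false as printed there, for two reasons, and we prove a corrected form. First, the original class $\Pcal_0$ is too large (Section~\ref{sec:ex1}), so we use the class that replaces it in \cite[Definition~4.3]{BIMT2}. Second, the assertion presupposes that $\theta^*$ is $X$-integrable, and it refers to a function $\phi^*$ with $\nabla_x\phi^*\in L^q_{\rm loc}$ for all finite $q$ \cite[Lemma~5.1]{BIMT}. Both properties can fail (Section~\ref{sec:ex2}). We prove the assertion whenever they hold.

Several ideas are borrowed. The scheme of matching gradient strategies against a worst-case model comes from \cite{KR}. The field $\xi$ below, and the splitting of the drift into a symmetric and a divergence-free part, are taken from \cite{BIMT}. Lemma~\ref{lem:estimates} is an elementary counterpart of the sub-invariance in \cite{St} and of the cut-off criterion in \cite{GiT}. Diffusions with drifts of finite energy go back to Carlen \cite{Ca}, and Cattiaux and L\'eonard \cite{CL} construct them by Girsanov's theorem and entropy bounds. Fitzsimmons \cite{Fi} treats Girsanov transforms of symmetric diffusions under a sign condition on the divergence. Approximation by smooth divergence-free fields is standard; see e.g.\ \cite{QX}. Lemma~\ref{lem:krylov} is a pathwise variant of Krylov's estimate \cite{Kr}. Our contribution is to combine these ideas into a short proof.

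Section~\ref{sec:setup} describes the market, Section~\ref{sec:idea} outlines the argument and Section~\ref{sec:rigorous} lists the assumptions. The results are stated in Section~\ref{sec:results} and proved in Appendix~\ref{sec:proofs}. Section~\ref{sec:examples} contains the two examples and Section~\ref{sec:conclusion} some closing remarks.

\section{Setup}\label{sec:setup}

\subsection{Problem formulation}

The setting is that of \cite{BIMT}. Let $E\subset\R^d$ and $D\subset\R^m$ be open and connected, and write $z=(x,y)$ for points of $F=E\times D$. The subscripts $X$ and $Y$ denote the corresponding blocks of a vector, or diagonal blocks of a matrix. We put $|v|_\sigma^2=v^\top\sigma v$ for a positive definite matrix $\sigma$.

\begin{assum}\label{ass:inputs}
For some $\gamma\in(0,1]$, the function $c\in C^{2,\gamma}(F)$ takes values in the symmetric positive definite matrices of size $d+m$, the function $p\in C^{2,\gamma}(F)$ is a strictly positive probability density, and $b_Y\in C^{1,\gamma}(F;\R^m)$.
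\end{assum}

Set $\mu(dz)=p(z)dz$. Let $Z=(X,Y)$ be the coordinate process on $\Omega=C([0,\infty);F)$, with its right-continuous natural filtration $(\Fcal_t)$.

\begin{defn}[Admissible measures]
A law $\P$ on $\Omega$ belongs to $\Pcal$ if the following hold.
\begin{enumerate}
\item For some Brownian motion $W$ and some continuous adapted $\R^d$-valued process $A$ of finite variation,
\[
dZ_t=\begin{pmatrix}dA_t\\ (c_Yb_Y)(Z_t)\,dt\end{pmatrix}+c^{1/2}(Z_t)\,dW_t .
\]
\item For each locally bounded Borel function $h\in L^1(\mu)$,\footnote{Allowing $\int h\,d\mu=-\infty$ gives the same class, as one sees from $h\vee(-k)$.}
\begin{equation}\label{eq:erg}
\lim_{T\to\infty}\frac1T\int_0^Th(Z_t)\,dt=\int_Fh\,d\mu\qquad\P\text{-a.s.}
\end{equation}
\end{enumerate}
\end{defn}

A predictable process $\theta$ that is $X$-integrable under $\P$ has wealth $V^\theta=\Ecal(\int\theta^\top dX)$, where $\Ecal$ is the stochastic exponential. Its growth rate is
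\[
g(\theta;\P)=\sup\Big\{r\in\R:\ \liminf_{T\to\infty}\frac1T\log V^\theta_T\ge r\quad\P\text{-a.s.}\Big\}.
\]
The set $\Theta$ in \eqref{eq:problem} consists of the predictable processes that are $X$-integrable under all $\P\in\Pcal$.

\subsection{The symmetric part of the dynamics}

Let $a=\frac1{2p}\dv(pc)$, with the divergence taken row by row. This is the drift of the $\mu$-symmetric operator
\[
Lw=\frac1{2p}\dv(pc\nabla w)=\frac12\Tr(c\nabla^2w)+a^\top\nabla w .
\]
The fields $\ell_X$ and $\ell_Y$ of \cite{BIMT} are $\ell_X=(c_X)^{-1}a_X$ and $\ell_Y=(c_Y)^{-1}a_Y-b_Y$.

Let $H$ be the Hilbert space of fields $F\to\R^d$ with inner product $\langle v,v'\rangle=\int_Fv^\top c_Xv'\,d\mu$ and norm $\|\cdot\|$. Let $G$ be the closure in $H$ of $\{\nabla_x\psi:\psi\in C_c^\infty(F)\}$.

\section{Solving the robust problem: an outline}\label{sec:idea}

This section is only motivation. A model in which $X$ has drift $c_X\vartheta$, for some field $\vartheta$, has total drift $a+\beta$, where
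\begin{equation}\label{eq:beta}
\beta=\begin{pmatrix}c_X(\vartheta-\ell_X)\\-c_Y\ell_Y\end{pmatrix}.
\end{equation}
Formally, $\mu$ is invariant when $\dv(p\beta)=0$, and the best growth rate in the model is then $\frac12\|\vartheta\|^2$. If $\vartheta=\xi$ is one solution of this equation in $H$, the solutions in $H$ form the affine space $\xi+G^\perp$. On the investor's side, the strategy $\nabla_x\psi(Z)$ earns $\langle\nabla_x\psi,\xi\rangle-\frac12\|\nabla_x\psi\|^2$ in every admissible model. The projection of $\xi$ onto $G$ therefore solves the problems of both players.

It remains to construct the model. We add $\beta$ to the diffusion generated by $L$ through a change of measure. The assumptions below involve only the diagonal blocks of $c$, so they give no direct bound on the entropy rate $\frac12\int|\beta|^2_{c^{-1}}d\mu$. We therefore use entropy only on bounded domains, and control the exit times from these domains by cut-off functions.

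\section{Rigorous problem formulation}\label{sec:rigorous}

\subsection{Assumptions}

The following is \cite[Assumption~4.1]{BIMT}.

\begin{assum}\label{ass:conditions}\leavevmode
\begin{enumerate}
\item\label{it:ell} $\int_F(|\ell_X|^2_{c_X}+|\ell_Y|^2_{c_Y})\,d\mu<\infty$.
\item\label{it:u} There is a measurable $\bu:F\to\R^d$ with $\int_F\bu^\top(c_X)^{-1}\bu\,p^{-1}dz<\infty$ such that, for a.e.\ $y$, we have $\dv_x\bu=\dv_y(c_Y\ell_Yp)$ weakly in $E$.
\item\label{it:chi} There are $\chi_n\in C_c^\infty(F)$ with $0\le\chi_n\le1$, $\chi_n\to1$ pointwise and
\[
\int_F\big(|\nabla_x\chi_n|^2_{c_X}+|\nabla_y\chi_n|^2_{c_Y}\big)\,d\mu\to0 .
\]
\end{enumerate}
\end{assum}

By \ref{it:ell} and \ref{it:u}, the field $\xi=\ell_X+(c_X)^{-1}\bu/p$ belongs to $H$.

\subsection{The class \texorpdfstring{$\Pcal_0$}{P0}}

\begin{defn}[Finite growth, as in {\cite[Definition~4.3]{BIMT2}}]\label{def:P0}
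A measure $\P\in\Pcal$ belongs to $\Pcal_0$ if $\limsup_{T\to\infty}\frac1T\log V_T^\theta<\infty$ holds $\P$-a.s.\ for each predictable $\theta$ that is $X$-integrable under $\P$.
\end{defn}

The first version \cite{BIMT} asks instead that $\sup_{\theta\in\Theta}g(\theta;\P)<\infty$. Neither condition enters the definition of $\lambda_\Pcal$.

\section{Main results}\label{sec:results}

Assumptions~\ref{ass:inputs} and~\ref{ass:conditions} are in force throughout. Let $\Dcal$ be the set of measurable $\phi:F\to\R$ such that $\phi(\cdot,y)\in C^2(E)$ for a.e.\ $y$.

\begin{lem}[The optimizer is a projection]\label{lem:opt}
The functional $\|\nabla_x\phi-\xi\|^2$ has a minimizer $\phi^*$ over $\Dcal$, unique for a.e.\ $y$ up to an additive function of $y$. The field $\nabla_x\phi^*$ is the orthogonal projection of $\xi$ onto $G$, and for a.e.\ $y$
\begin{equation}\label{eq:EL}
\dv_x\big(c_X(\nabla_x\phi^*-\ell_X)p\big)=\dv_y(c_Y\ell_Yp)\qquad\text{in }E.
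\end{equation}
\end{lem}

Fix a Borel version of $\nabla_x\phi^*$ and put $\theta^*_t=\nabla_x\phi^*(Z_t)$.

\begin{thm}[Main result]\label{thm:main}
Let Assumptions~\ref{ass:inputs} and~\ref{ass:conditions} hold.
\begin{enumerate}[label=(\alph*)]
\item The robust growth rate is
\[
\lambda_\Pcal=\frac12\int_F\nabla_x\phi^*(z)^\top c_X(z)\nabla_x\phi^*(z)\,p(z)\,dz .
\]
\item Let $\P\in\Pcal_0$, and let $\theta^*$ be $X$-integrable under $\P$. Suppose that $\nabla_x\phi^*\in L^q_{\rm loc}(F;\R^d)$ for some $q>2(d+m)$ or, more generally, that \eqref{eq:erg} holds for $h=|\nabla_x\phi^*|^2_{c_X}$. Then $\frac1T\log V_T^{\theta^*}\to\lambda_\Pcal$ $\P$-a.s. In particular, $g(\theta^*;\P)=\lambda_\Pcal$.
\end{enumerate}
\end{thm}

If $\nabla_x\phi^*$ is locally bounded, then $\theta^*\in\Theta$ and (b) applies to every $\P\in\Pcal_0$. The upper bound in (a) comes from the following model.

\begin{prop}[Worst-case measure]\label{prop:worst}
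There is a stationary law $\P^*\in\Pcal_0$ under which $Z_0\sim\mu$ and
\begin{equation}\label{eq:SDE}
dZ_t=\begin{pmatrix}c_X\nabla_x\phi^*\\c_Yb_Y\end{pmatrix}(Z_t)\,dt+c^{1/2}(Z_t)\,dW_t .
\end{equation}
Under $\P^*$ the process $\theta^*$ is $X$-integrable, and every predictable $X$-integrable $\theta$ satisfies
\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\frac1T\log V_T^\theta\le\lim_{T\to\infty}\frac1T\log V_T^{\theta^*}=\frac12\|\nabla_x\phi^*\|^2\qquad\text{a.s.}
\end{equation}
\end{prop}

Unlike \cite[Proposition~5.3]{BIMT}, we start the process from $\mu$ and not from an arbitrary point. The theorem needs no more than this.

\section{Examples}\label{sec:examples}

The examples explain the form of Theorem~\ref{thm:main}(b) and are not used in its proof. In both, $d=1$, $F=\R^{1+m}$, $c$ is the identity and $p$ is the standard Gaussian density. Thus $\ell_X=-x/2$, and Assumption~\ref{ass:conditions}\ref{it:chi} holds for the dilates of a fixed cut-off function.

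\subsection{The original finite growth class is too large}\label{sec:ex1}

Let $m=1$ and $b_Y=-y/2$, so that $\ell_Y=0$ and we may take $\bu=0$. Then $\theta^*=-X/2$, $\lambda_\Pcal=1/8$, and $\P^*$ is the law of a stationary Ornstein--Uhlenbeck process $(\tilde X,Y)$. Under any $\P\in\Pcal$, It\^o's formula gives
\begin{equation}\label{eq:OU}
\log V_T^{\theta^*}=\frac{X_0^2-X_T^2+T}{4}-\frac18\int_0^TX_t^2\,dt .
\end{equation}
For $n\ge1$ let $I_n=[n-e^{-3n^2},n+e^{-3n^2}]$. Choose a smooth function $f$ that vanishes outside $I=\bigcup_nI_n$, with $0\le f\le n$ on $I_n$ and $f(n)=n$. Let $\P$ be the law of $(\tilde X+f\one_{\{Y_0>0\}},Y)$.

We check that $\P\in\Pcal$; only \eqref{eq:erg} needs proof. For $t\in I_n$, comparing Gaussian densities gives
\[
\E\big[|h(\tilde X_t+f(t),Y_t)|;\ |\tilde X_t|\le n\big]\le e^{2n^2}\int_F|h|\,d\mu .
\]
By Borel--Cantelli, $\sup_{I_n}|\tilde X|\le n$ for all large $n$. So for locally bounded $h\in L^1(\mu)$ the integral $\int_I|h(\tilde X_t+f(t),Y_t)|\,dt$ is a.s.\ finite. The same is true without $f$, so the perturbation does not change time averages.

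On $\{Y_0\le0\}$ the measures $\P$ and $\P^*$ agree, whence $\sup_{\theta\in\Theta}g(\theta;\P)\le1/8$. Thus $\P$ lies in the finite growth class of \cite{BIMT}. On $\{Y_0>0\}$, however, $X_n/n\to1$, and \eqref{eq:OU} gives $g(\theta^*;\P)=-\infty$.

\subsection{The optimizer can be singular}\label{sec:ex2}

Let $m=3$, and let $\eta$ be smooth, supported in the unit ball of $\R^3$ and equal to one near the origin. For $y\ne0$ put
\[
\Psi(x,y)=\eta(e^{x^2}y)\frac{y}{|y|},\qquad b_Y=-\frac y2-\frac{\partial_x\Psi}{p},\qquad \bu=\dv_y\Psi .
\]
Since $\partial_x\Psi$ vanishes near $\{y=0\}$, the field $b_Y$ extends smoothly to $F$. We have $\ell_Yp=\partial_x\Psi$, so $\partial_x\bu=\dv_y(\ell_Yp)$ for $y\neq0$. Both $\partial_x\Psi$ and $\bu$ vanish outside $\{|y|\le e^{-x^2}\}$. On this set $|\partial_x\Psi|\le C|x|$, $|\bu|\le C/|y|$ and $1/p\le Ce^{x^2/2}$. Hence $\int_F(|\partial_x\Psi|^2+\bu^2)p^{-1}dz<\infty$, and all the assumptions hold.

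As $d=1$, the field $\xi$ is an $x$-derivative. So $\partial_x\phi^*=\xi$, which equals $-x/2+2/(p|y|)$ near $\{y=0\}$. This function is not in $L^3_{\rm loc}(F)$. In particular, the condition $\beta\in L^q_{\rm loc}$ for some $q>d+m$, on which the construction in \cite{BIMT} rests, fails here. Theorem~\ref{thm:main}(a) still applies.

Moreover, $\theta^*\notin\Theta$. Start at $Z_0=0$ and solve $dZ=(0,b_Y(Z))dt+dW$ up to time one. There is no explosion, because $b_Y+y/2$ is bounded when $x$ is, and $Z_t$ has a density for $0<t\le1$ by Girsanov's theorem. From time one on, continue with the law $\P^*(\,\cdot\mid Z_0=z)$ at $z=Z_1$. The law of $(Z_{1+t})_{t\ge0}$ is then absolutely continuous with respect to $\P^*$. So the model lies in $\Pcal$, and the proof of \eqref{eq:upper}, applied from time one, shows that it lies in $\Pcal_0$. By the law of the iterated logarithm, $|Y_t|^2\le3t\log\log(1/t)$ for small $t$. Hence $\int_0^1|\theta_t^*|^2dt=\infty$ a.s., and $V^{\theta^*}$ is undefined.

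\section{Conclusion}\label{sec:conclusion}

Under the assumptions of \cite{BIMT}, the formula for $\lambda_\Pcal$ needs no regularity of $\nabla_x\phi^*$ beyond square integrability. Further conditions enter only when the particular strategy $\theta^*$ is used outside the worst-case model. We leave open whether $X$-integrability of $\theta^*$ alone suffices in Theorem~\ref{thm:main}(b).

\appendix
\section{Proofs}\label{sec:proofs}

The letter $U$ denotes a bounded open set with smooth boundary and $\overline U\subset F$, and $\tau_U=\inf\{t\ge0:Z_t\notin U\}$. Besides standard measure theory, Sobolev inequalities, stochastic calculus and Birkhoff's theorem, we use four textbook facts.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item\label{F:dir} Let $\mathcal L=\frac12\Tr(c\nabla^2)+b^\top\nabla-\alpha$, with $b\in C^1(\overline U)$ and a constant $\alpha\ge0$. For $f\in C^1(\overline U)$, the equation $\mathcal Lw=f$ with a constant boundary value has a solution $w\in C^2(\overline U)$. If the boundary value is zero and $1<q<\infty$, then $\|w\|_{W^{2,q}}\le C\|f\|_{L^q}$ with $C$ independent of $f$ \cite[Theorem~6.14 and Lemma~9.17]{GT}.
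\item\label{F:reg} If $\sigma$ is positive definite and $C^2$, and $f$ is locally H\"older continuous, then every $W^{1,2}_{\rm loc}$ weak solution of $\dv(\sigma\nabla w)=f$ is $C^2$ \cite[Theorems~8.8 and~9.19]{GT}.
\item\label{F:feller} A uniformly elliptic diffusion on Euclidean space with bounded Lipschitz coefficients is strong Feller: at positive times its semigroup maps bounded Borel functions to continuous functions \cite[Section~7.2]{SV}.
\item\label{F:lln} If $N$ is a continuous local martingale with $\limsup_T[N]_T/T<\infty$ a.s., then $N_T/T\to0$ a.s. This follows by writing $N$ as a time-changed Brownian motion.
\end{enumerate}
From now on $\vartheta$ is the orthogonal projection of $\xi$ onto $G$, and $\beta\in L^2_{\rm loc}(F;\R^{d+m})$ is given by \eqref{eq:beta}. For $\psi\in C_c^\infty(F)$, Assumption~\ref{ass:conditions}\ref{it:u} gives $\int_F\nabla_y\psi^\top c_Y\ell_Y\,d\mu=\int_F\nabla_x\psi^\top\bu\,dz$. Therefore
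\begin{equation}\label{eq:divfree}
\int_F\beta^\top\nabla\psi\,d\mu=\langle\vartheta-\xi,\nabla_x\psi\rangle=0,
\end{equation}
that is, $\dv(p\beta)=0$ in the sense of distributions.

\subsection{Proof of Lemma~\ref{lem:opt}}

\begin{proof}
\emph{Step 1: if $\phi\in\Dcal$ and $\nabla_x\phi\in H$, then $\nabla_x\phi\in G$.} By dominated convergence, the $x$-gradients of $k\tanh(\phi/k)$ tend to $\nabla_x\phi$ in $H$. So we may assume that $\phi$ is bounded. Then $\nabla_x(\chi_n\phi)=\chi_n\nabla_x\phi+\phi\nabla_x\chi_n\to\nabla_x\phi$ in $H$, so we may also assume that $\phi$ has compact support. Mollification now gives the claim.

\emph{Step 2: $\vartheta=\nabla_x\phi^*$ for some $\phi^*\in\Dcal$.} Take $\psi_n\in C_c^\infty(F)$ with $\sum_n\|\nabla_x\psi_n-\vartheta\|^2<\infty$. By Fubini's theorem, $\nabla_x\psi_n(\cdot,y)\to\vartheta(\cdot,y)$ in $L^2_{\rm loc}(E)$ for a.e.\ $y$. Let $\tilde\psi_n(\cdot,y)$ be $\psi_n(\cdot,y)$ minus its average over a fixed ball with closure in $E$. Since $E$ is connected, Poincar\'e's inequality shows that $\tilde\psi_n(\cdot,y)$ converges in $W^{1,2}_{\rm loc}(E)$ to a function $\phi^*(\cdot,y)$ with gradient $\vartheta(\cdot,y)$.

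Apply \eqref{eq:divfree} to products of a test function of $y$ and a member of a countable dense subset of $C_c^\infty(E)$. It follows that, for a.e.\ $y$, the function $\phi^*(\cdot,y)$ solves \eqref{eq:EL} weakly. By \ref{F:reg} it has a $C^2$ version, which we use. Set $\phi^*(\cdot,y)=0$ on a Borel null set containing the exceptional $y$. For all other $y$, the value $\phi^*(x,y)$ is the limit, as $n\to\infty$ and then $k\to\infty$, of the average of $\tilde\psi_n(\cdot,y)$ over the ball of radius $1/k$ around $x$. So $\phi^*$ is jointly Borel.

By Step~1, every $\phi\in\Dcal$ with $\|\nabla_x\phi-\xi\|<\infty$ satisfies $\|\nabla_x\phi-\xi\|^2=\|\nabla_x\phi-\vartheta\|^2+\|\vartheta-\xi\|^2$. By Step~2, the minimizers are exactly the $\phi$ with $\nabla_x\phi=\vartheta$ a.e. As $E$ is connected, this also gives uniqueness.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:worst}}

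For a vector field $v$ and a function $\chi\in C_c^\infty(F)$ with $0\le\chi\le1$, put
\[
\varepsilon(v,\chi)=\int_F\Big(1-\chi+\frac18|\nabla\chi|_c^2+|v^\top\nabla\chi|\Big)d\mu .
\]
We have $|\nabla\chi|^2_c\le2|\nabla_x\chi|_{c_X}^2+2|\nabla_y\chi|^2_{c_Y}$ and $|\beta^\top\nabla\chi|\le|\vartheta-\ell_X|_{c_X}|\nabla_x\chi|_{c_X}+|\ell_Y|_{c_Y}|\nabla_y\chi|_{c_Y}$. So Assumption~\ref{ass:conditions} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:eps}
\varepsilon(0,\chi_n)\le\varepsilon(\beta,\chi_n)\to0 .
\end{equation}
The next lemma is the core of the proof. Its bounds involve no derivatives of $v$, so they will pass to rough drifts.

\begin{lem}\label{lem:estimates}
Let $v\in C^1(\overline U;\R^{d+m})$ satisfy $\dv(pv)=0$. Suppose that under $\Q$ we have $Z_0\sim\mu$ and $dZ=(a+v)(Z)dt+c^{1/2}(Z)dW$ up to time $\tau=\tau_U$. Then
\begin{align}
\E_\Q\int_0^\tau\alpha e^{-\alpha t}f(Z_t)\,dt&\le\int_Uf\,d\mu
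&&\text{for $\alpha>0$ and Borel $f\ge0$,}\label{eq:occ}\\
\Q(\tau\le T)&\le e^T\varepsilon(v,\chi)^{1/2}
&&\text{for $T\ge0$ and $\chi\in C_c^\infty(U)$, $0\le\chi\le1$.}\label{eq:exit}
\end{align}
\end{lem}

\begin{proof}
Write $L^v=L+v^\top\nabla$. Since \eqref{eq:occ} compares two finite measures on $U$, we may take $0\le f\in C_c^\infty(U)$. By \ref{F:dir}, solve $\alpha w-L^vw=\alpha f$ with $w=0$ on $\partial U$. By It\^o's formula, the left side of \eqref{eq:occ} equals $\int_Uw\,d\mu$. By the maximum principle $w\ge0$, so $\nabla w=-|\nabla w|\nu$ on $\partial U$, where $\nu$ is the outer normal. Hence
\[
\alpha\int_U(w-f)\,d\mu=\int_U\dv\Big(\frac12pc\nabla w+pwv\Big)dz=-\frac12\int_{\partial U}p\,|\nabla w|\,|\nu|_c^2\le0 .
\]

For \eqref{eq:exit}, solve instead $L^vw=w$ with $w=1$ on $\partial U$, and set $w=1$ outside $U$. Then $0\le w\le1$ and $\E_\Q[e^{-\tau}]=\int_Fw\,d\mu$. Multiply the equation by $w-1+\chi$, which vanishes on $\partial U$, and integrate by parts. Since $\dv(pv)=0$, we have $\int_U(w-1)v^\top\nabla w\,d\mu=0$ and $\int_U\chi v^\top\nabla w\,d\mu=-\int_Uwv^\top\nabla\chi\,d\mu$. Thus
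\begin{align*}
\int_Uw(w-1+\chi)\,d\mu
&=-\frac12\int_U\nabla w^\top c\,(\nabla w+\nabla\chi)\,d\mu-\int_Uw\,v^\top\nabla\chi\,d\mu\\
&\le\int_U\Big(\frac18|\nabla\chi|_c^2+|v^\top\nabla\chi|\Big)d\mu,
\end{align*}
by completing the square. As $w^2=1-\chi$ outside $U$, it follows that $\int_Fw^2d\mu\le\varepsilon(v,\chi)$. Finally, $\Q(\tau\le T)\le e^T\int_Fw\,d\mu\le e^T(\int_Fw^2d\mu)^{1/2}$.
\end{proof}

We record one consequence.
\begin{itemize}
\item[(S)] If a law $\Q$ on $\Omega$ satisfies \eqref{eq:occ} for all $U$, all $\alpha>0$ and all bounded $f\ge0$, then $Z_t\sim\mu$ for all $t$.
\end{itemize}
Indeed, let $U\uparrow F$ and apply the inequality to $f$ and $1-f$, where $0\le f\le1$ is continuous. This gives $\int_0^\infty\alpha e^{-\alpha t}\E_\Q[f(Z_t)]\,dt=\int f\,d\mu$ for all $\alpha$, and a bounded continuous function is determined by its Laplace transform.

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
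\emph{Step 1: the reference law.} The equation $dZ=a(Z)dt+c^{1/2}(Z)dW$ has locally Lipschitz coefficients, so it defines a Markov process up to its exit from $F$. Let $(P_t)$ be its semigroup and $\P^0$ its law with initial distribution $\mu$. Apply Lemma~\ref{lem:estimates} with $v=0$. By \eqref{eq:exit} and \eqref{eq:eps}, the process $\P^0$-a.s.\ never leaves $F$. By (S) it is stationary.

Also, $P_1f$ is continuous for Borel $f$ with $|f|\le1$. To see this, let $(\tilde P_t)$ be a semigroup as in \ref{F:feller} whose coefficients agree with ours on $U$. The continuous function $\tilde P_sP_{1-s}f$ differs from $P_1f$ by at most twice the probability of leaving $U$ by time $s$. This probability tends to zero as $s\downarrow0$, locally uniformly in $U$.

\emph{Step 2: the change of measure.} By \eqref{eq:occ}, the integral $\int_0^{T\wedge\tau_U}|\beta|^2_{c^{-1}}(Z_t)\,dt$ is $\P^0$-a.s.\ finite for all $T$ and $U$. Hence
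\[
M=\Ecal\Big(\int_0^\cdot(c^{-1/2}\beta)(Z_t)^\top dW_t\Big)
\]
is a strictly positive local martingale under $\P^0$. We show that it is a martingale.

Fix $U$ and write $\tau=\tau_U$. Mollifying $p\beta$ and dividing by $p$ gives, by \eqref{eq:divfree}, fields $v_k\in C^1(\overline U)$ with $\dv(pv_k)=0$ and $v_k\to\beta$ in $L^2(U)$. Define $M^k$ like $M$, with $v_k$ in place of $\beta$ and stopped at $\tau$. Its integrand is bounded, so it is the density process of a law $\Q^k$. By Girsanov's theorem, Lemma~\ref{lem:estimates} applies to $\Q^k$ with $v=v_k$. Using \eqref{eq:occ} with $\alpha=1$, first for $\P^0$ and then for $\Q^k$, we get
\begin{gather*}
\E_{\P^0}\int_0^{T\wedge\tau}|v_k-\beta|^2_{c^{-1}}(Z_t)\,dt\le e^T\int_U|v_k-\beta|^2_{c^{-1}}\,d\mu\to0,\\
\E_{\P^0}[M_T^k\log M_T^k]=\frac12\E_{\Q^k}\int_0^{T\wedge\tau}|v_k|^2_{c^{-1}}(Z_t)\,dt\le\frac{e^T}2\int_U|v_k|^2_{c^{-1}}\,d\mu .
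\end{gather*}
The first line shows that $M^k_T\to M_{T\wedge\tau}$ in probability. The second is bounded in $k$, so $(M_T^k)_k$ is uniformly integrable and converges in $L^1(\P^0)$. Thus, for all $T$ and all bounded Borel $f$,
\begin{equation}\label{eq:limit}
\E_{\P^0}[M_Tf(Z_T);\,T<\tau]=\lim_{k\to\infty}\E_{\Q^k}[f(Z_T);\,T<\tau].
\end{equation}
Take $f=1$, and take $U$ containing the support of $\chi_n$. Then \eqref{eq:exit} gives $\E_{\P^0}[M_T]\ge1-e^T\varepsilon(\beta,\chi_n)^{1/2}$. By \eqref{eq:eps}, $M$ is a martingale.

Let $\P^*$ be the law on the canonical space $\Omega$ with density process $M$. By Girsanov's theorem, $Z$ has drift $a+\beta$ under $\P^*$, which is \eqref{eq:SDE}. By \eqref{eq:limit} and dominated convergence, $\P^*$ inherits \eqref{eq:occ} for bounded $f\ge0$ from the laws $\Q^k$. So $Z_t\sim\mu$ for all $t$, by (S).

\emph{Step 3: ergodicity.} Let $S_s$ be the time shift on $\Omega$. Since $M_{s+t}=M_s\cdot(M_t\circ S_s)$ holds $\P^0$-a.s., the process $Z$ is a time-homogeneous Markov process under $\P^*$ too. It is therefore stationary. Let $h\in L^1(\mu)$. By Birkhoff's theorem, $\frac1T\int_0^Th(Z_t)dt$ converges $\P^*$-a.s.\ to a shift-invariant variable $\Phi$ with mean $\int h\,d\mu$.

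Write $\E_{\P^*}[\Phi\mid Z_0]=\kappa(Z_0)$. By the Markov property, $\kappa(Z_s)=\E_{\P^*}[\Phi\mid Z_t,\,t\le s]\to\Phi$ in $L^1$ as $s\to\infty$. By stationarity, $\E_{\P^*}|\Phi-\kappa(Z_s)|$ does not depend on $s$. Hence $\Phi=\kappa(Z_0)=\kappa(Z_1)$ $\P^*$-a.s.

Since $M_1>0$, the identity $\kappa(Z_0)=\kappa(Z_1)$ also holds $\P^0$-a.s. So every level set $B=\{\kappa>r\}$ satisfies $P_1\one_B=\one_B$ a.e. The continuous function $P_1\one_B$ then takes only the values $0$ and $1$ on the connected set $F$, so it is constant. Thus $\kappa$ is a.e.\ constant. This proves \eqref{eq:erg} for all $h\in L^1(\mu)$, and $\P^*\in\Pcal$.

\emph{Step 4: growth.} Under $\P^*$ we have $dX=c_X(Z)\theta^*dt+d\bar X$, where $\bar X$ is a local martingale. Since $\E_{\P^*}\int_0^T|\theta^*_t|^2_{c_X}dt=T\|\vartheta\|^2$, the process $\theta^*$ is $X$-integrable. With $N=\int(\theta^*)^\top d\bar X$ we have $\log V^{\theta^*}=N+\frac12[N]$, and $[N]_T/T\to\|\vartheta\|^2$ by Step~3. So \ref{F:lln} gives the equality in \eqref{eq:upper}. For any $X$-integrable $\theta$, the ratio $V^\theta/V^{\theta^*}=\Ecal(\int(\theta-\theta^*)^\top d\bar X)$ is a nonnegative local martingale, so its paths are a.s.\ bounded. This gives the inequality in \eqref{eq:upper} and shows that $\P^*\in\Pcal_0$.
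\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $Kw=\frac12\Tr(c\nabla^2w)+\nabla_yw^\top c_Yb_Y$. This is the part of the generator that all admissible models share.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\psi\in C_c^\infty(F)$ and $\P\in\Pcal$. We have $K\psi+\nabla_x\psi^\top c_X\vartheta=L\psi+\beta^\top\nabla\psi$, and the right side has $\mu$-integral zero by \eqref{eq:divfree}. So $\int K\psi\,d\mu=-\langle\nabla_x\psi,\vartheta\rangle$. By It\^o's formula,
\[
\int_0^T\nabla_x\psi(Z_t)^\top dX_t=\psi(Z_T)-\psi(Z_0)-\int_0^TK\psi(Z_t)\,dt-N_T,
\]
where $N$ is a local martingale with $d[N]_t=|\nabla_y\psi|^2_{c_Y}(Z_t)dt$. Hence \eqref{eq:erg} and \ref{F:lln} give
\begin{equation}\label{eq:linear}
\frac1T\int_0^T\nabla_x\psi(Z_t)^\top dX_t\to\langle\nabla_x\psi,\vartheta\rangle\qquad\P\text{-a.s.}
\end{equation}
So under every $\P\in\Pcal$ the strategy $\nabla_x\psi(Z)\in\Theta$ has growth rate
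\[
\langle\nabla_x\psi,\vartheta\rangle-\frac12\|\nabla_x\psi\|^2=\frac12\|\vartheta\|^2-\frac12\|\vartheta-\nabla_x\psi\|^2 .
\]
As $\vartheta\in G$, we obtain $\lambda_\Pcal\ge\frac12\|\vartheta\|^2$. Proposition~\ref{prop:worst} gives the reverse inequality.
\end{proof}

For part (b), note the following consequence of Definition~\ref{def:P0}. If $\P\in\Pcal_0$ and $\theta$ is $X$-integrable, then
\begin{equation}\label{eq:drift}
\limsup_{T\to\infty}\frac1T\int_0^T|\theta_t|^2_{c_X}dt<\infty\ \text{ a.s.}
\quad\Longrightarrow\quad
\limsup_{T\to\infty}\frac1T\int_0^T\theta_t^\top dA_t<\infty\ \text{ a.s.}
\end{equation}
Indeed, in that case $\log V_T^\theta-\int_0^T\theta_t^\top dA_t=O(T)$ by \ref{F:lln}.

The proof in \cite{BIMT} applies \eqref{eq:erg} to $|\nabla_x\phi^*|^2_{c_X}$, although this function need not be locally bounded. The next lemma justifies that step. It can be skipped if $\nabla_x\phi^*$ is locally bounded.

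\begin{lem}\label{lem:krylov}
Let $\P\in\Pcal_0$ and $d+m<q<\infty$. Then \eqref{eq:erg} holds for every nonnegative Borel function $h\in L^1(\mu)\cap L^q_{\rm loc}(F)$.
\end{lem}

\begin{proof}
The total variation $\Lambda_T=\int_0^T|c_X(Z_t)^{-1/2}dA_t|$ equals $\int_0^T\theta_t^\top dA_t$ for a predictable $\theta$ with $|\theta|_{c_X}\le1$. So $\bar\Lambda=\limsup_T\Lambda_T/T$ is a.s.\ finite, by \eqref{eq:drift}.

Let $B$ be a ball with closure in $F$, and let $f\in C_c^\infty(B)$. Solve $Kw=f$ on a slightly larger ball, with zero boundary value. Multiply the solution by a fixed cut-off function that is supported in the larger ball and equals one on $B$. By \ref{F:dir} and the embedding $W^{2,q}\subset C^1$, the product $w_f\in C_c^2(F)$ satisfies
\[
\max\big\{|w_f|,\ |\nabla w_f|_c,\ |\nabla_xw_f|_{c_X},\ |Kw_f-f|\big\}\le C_B\|f\|_{L^q}\quad\text{on }F.
\]

Fix $\epsilon>0$ and a locally finite cover $(B_i)_{i\ge1}$ of $F$ by such balls. Choose $k_i$ so large that $h\one_{B_i\cap\{h>k_i\}}$ has $L^q$ norm less than $\epsilon_i=2^{-i}\epsilon/C_{B_i}$. By the Vitali--Carath\'eodory theorem, this function has a lower semicontinuous majorant on $B_i$ with norm less than $\epsilon_i$. The majorant is an increasing limit of nonnegative test functions. Telescoping along a fast subsequence, we write it as $\sum_jf_{ij}$, with $0\le f_{ij}\in C_c^\infty(B_i)$ and $\sum_j\|f_{ij}\|_{L^q}<\epsilon_i$. Then $h\le h_0+\sum_{i,j}f_{ij}$, where $h_0=h\one_{\bigcup_i(B_i\cap\{h\le k_i\})}$ is locally bounded.

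Apply It\^o's formula to each $w_{f_{ij}}$ and sum. This gives
\[
\int_0^T\sum_{i,j}f_{ij}(Z_t)\,dt\le\epsilon(2+T+\Lambda_T)-N_T,
\qquad N=\int_0^\cdot\sum_{i,j}\nabla w_{f_{ij}}(Z_t)^\top c^{1/2}(Z_t)\,dW_t,
\]
with $[N]_T\le\epsilon^2T$. Hence $\limsup_T\frac1T\int_0^Th(Z_t)dt\le\int h\,d\mu+\epsilon(1+\bar\Lambda)$ a.s. Let $\epsilon\downarrow0$. The matching lower bound follows from \eqref{eq:erg} for $h\wedge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:krylov}, under either hypothesis \eqref{eq:erg} holds for $h^*=|\vartheta|^2_{c_X}$. It then holds for each Borel $h$ with $0\le h\le C(1+h^*)$. Indeed, $h\one_{\{h^*\le k\}}$ is bounded. The remainder is at most $C(1+h^*)\one_{\{h^*>k\}}$, which differs from $Ch^*$ by a bounded function and has small integral for large $k$.

Choose $\psi_n\in C_c^\infty(F)$ with $\|\vartheta-\nabla_x\psi_n\|<2^{-n}$, and put $\delta^n=(\vartheta-\nabla_x\psi_n)(Z)$. By the previous paragraph, $\frac1T\int_0^T|\delta_t^n|^2_{c_X}dt\to\|\vartheta-\nabla_x\psi_n\|^2$ a.s. So there are deterministic times $T_n\ge n$ such that the a.s.\ finite variables
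\[
\rho_n=\sup_{T\ge T_n}\Big(\frac1T\int_0^T|\delta^n_t|^2_{c_X}dt\Big)^{1/2}
\]
satisfy $\P(\rho_n>2^{-n})\le2^{-n}$. By Borel--Cantelli, $\sum_nn\rho_n<\infty$ a.s.

We now use one strategy that bets on all the errors $\delta^n$ at once. Let $s^n$ be a predictable sign with $s^n(\delta^n)^\top dA=|(\delta^n)^\top dA|$, and set
\[
\theta_t=\sum_{n\ge1}n\,s^n_t\,\delta^n_t\,\one_{\{t>T_n\}} .
\]
The sum has finitely many terms on each bounded time interval, so $\theta$ is $X$-integrable. By Minkowski's inequality, $\frac1T\int_0^T|\theta_t|^2_{c_X}dt\le(\sum_nn\rho_n)^2$ for all $T$. So by \eqref{eq:drift} the variable $\Gamma=\limsup_T\frac1T\int_0^T\theta_t^\top dA_t$ is a.s.\ finite. Every term of the sum contributes nonnegatively to $\theta^\top dA$, whence
\[
\limsup_{T\to\infty}\frac1T\int_0^T|(\delta_t^n)^\top dA_t|\le\frac\Gamma n .
\]
The martingale part of $\int(\delta^n)^\top dX$ is $o(T)$ by \ref{F:lln}. Together with \eqref{eq:linear}, this yields
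\[
\limsup_{T\to\infty}\Big|\frac1T\int_0^T(\theta_t^*)^\top dX_t-\langle\nabla_x\psi_n,\vartheta\rangle\Big|\le\frac\Gamma n\qquad\text{a.s.}
\]
Letting $n\to\infty$ shows that $\frac1T\int_0^T(\theta_t^*)^\top dX_t\to\|\vartheta\|^2$. Subtracting $\frac1{2T}\int_0^Th^*(Z_t)\,dt$, we conclude that $\frac1T\log V_T^{\theta^*}\to\frac12\|\vartheta\|^2=\lambda_\Pcal$ a.s.
\end{proof}

\end{document}
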